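# Greedy Teaching Set Constructions Fail for Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** General upper bounds on the best-case teaching dimension come from a greedy algorithm that repeatedly adds the $k$ labeled points leaving the fewest concepts. Compton, Pabbaraju and Zhivotovskiy (COLT 2025) designed concept classes on which its output is unbounded, for $k$ up to about a quarter of the VC dimension. We show that the algorithm already fails on the class of *all halfspaces* on $n$ points in $\mathbb R^d$, where even a random concept has a teaching set of expected size $O(d)$. The threshold is exact: the worst-case output is bounded in $n$ if and only if $k\ge d$. It has size $\Theta(d\log n)$ for $k=1$, and $\Theta_d(\log\log n)$ for every $2\le k\le d-1$. For $k=2$ it has size $\Theta(d^2\log\log n)$, so the packing analysis of Moran, Shpilka, Wigderson and Yehudayoff (FOCS 2015) is tight for halfspaces, including its dependence on the dimension.

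## 1 Introduction

A teaching set for a concept $c\in\mathcal C$ is a set of points on which no other concept of $\mathcal C$ agrees with $c$. The size of the smallest teaching set of any concept is the *best-case teaching dimension* $\mathrm{TS}_{\min}$. Simon and Zilles (2015) asked whether it is at most linear in the VC dimension. Following Kuhlmann (1999), Moran et al. (2015) and Chen et al. (2016), Hu et al. (2017) proved a quadratic upper bound. This was recently shown to be optimal (Chen et al., 2026; Benevides et al., 2026; see also arXiv:2612.23478).

Halfspaces are the classical easy case. For a finite set $X\subset\mathbb R^d$, let $\mathcal H(X)$ consist of all labelings $x\mapsto\mathbf 1[f(x)>0]$ of $X$ with $f$ affine. Shannon's theorem on simplicial cells (1979) gives $\mathrm{TS}_{\min}\le d+1$. Even the average concept has a teaching set of size $O(d)$ (Cover, 1965; Fukuda et al., 1991; Doliwa et al., 2014).

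The general upper bounds above are proved with one algorithm, $\textsf{Greedy}(\mathcal C,k)$, recalled in Section 2. Compton et al. (2025) initiated the study of its limitations. For $k=1$ they found a family of rectangles on which it returns $\Omega(\log|\mathcal C|)$ points. For $k\ge2$ they built an abstract class of VC dimension at most $4k+1$ on which it returns $\Omega(\log\log|\mathcal C|)$ points. Both constructions steer the algorithm by choosing which concepts belong to the class.

We ask whether the algorithm can be misled when the adversary chooses only the points, and every halfspace is a concept. Let $G(d,k,n)$ be the largest output of any run of $\textsf{Greedy}(\mathcal H(X),k)$ with $X\subset\mathbb R^d$ and $|X|\le n$. The table gives our bounds for $d\ge2$. The hidden constants are absolute, and $n$ is large in terms of $d$.

| | **Upper bound** | **Lower bound** |
|---|---|---|
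| $k=1$ | $O(d\log n)$; halving | $\Omega(d\log n)$; Theorem 1 |
| $2\le k\le d/4$ | $O(d^2\log\log n)$; Moran et al. (2015), see Appendix A | $\Omega\big(\frac{d^2}{k}\log\log n\big)$; Theorem 7 |
| $2\le k\le d-1$ | as above | $\Omega\big(\frac{k}{\log k}\log\log n\big)$; Theorem 3 |
| $k\ge d$ | $2d$; Appendix A | $d+1$; trivial |

Thus lowering $k$ from $d$ to $d-1$ turns an algorithm that stops after two rounds into one that can run arbitrarily long. The VC dimension needed for failure drops from the $4k+1$ of Compton et al. to $k+2$. Pruning the output does not help, because the concept found has no short teaching set at all.

We borrow the architecture of Compton et al.: levels of rapidly decreasing size, each with a *head* that the algorithm selects and a *tail* that makes other choices expensive. The new difficulty is that concepts can only be created by adding points, and every added point offers the algorithm a shortcut. We hide each tail in the convex hull of the heads, and shape it so that no other $k$ examples determine much of it.

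Sections 2 and 3 treat $k=1$ and $k\ge2$. Section 4 obtains the dependence on $d$, and Appendix A proves the upper bounds.

A point is *undetermined* by a labeled sample if the consistent concepts give it both labels. We use three standard facts.

* **(F1)** $|\mathcal H(X)|\le 2|X|^d$ for nonempty $X$ (Cover, 1965).
* **(F2)** A consistent sample with $m$ undetermined points leaves more than $m$ concepts, since $m$ hyperplanes crossing an open convex set cut it into more than $m$ cells. In the plane, if $m$ distinct lines spanned by $X$ can each be oriented to classify a nonempty sample strictly correctly, then the sample leaves at least $m$ concepts. Indeed, these lines are vertices of the dual arrangement, and each is the lowest point of a different cell.
* **(F3)** We may identify $x$ with $(x,1)$, and affine functions with linear ones. Conversely, finitely many pairwise nonparallel vectors in $\mathbb R^{d+1}$ can be rescaled into an affine hyperplane. At worst this flips the labels of some points, which does not affect the length of any run.

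## 2 Lower bound for $k=1$

> **Algorithm** $\textsf{Greedy}(\mathcal C,k)$. Start with $S=\emptyset$. While $|\mathcal C|>1$, choose a set $T$ of between $1$ and $k$ points and labels $b$ for which the restriction $\mathcal C|_{T,b}$ is nonempty and as small as possible, preferring smaller $T$ in a tie. Add $T$ to $S$ and replace $\mathcal C$ by $\mathcal C|_{T,b}$. When one concept remains, return it together with $S$.

Since $\mathcal H(X)$ is closed under complement, all examples tie in the first round when $k=1$. We specify that choice, and all later choices are forced.

**Theorem 1 (Lower bound for $k=1$).** *For every $N\ge1$ there is a set $X\subset\mathbb R^2$ of size $2^{O(N)}$ on which a run of $\textsf{Greedy}(\mathcal H(X),1)$ returns $N+2$ points. Moreover, $G(d,1,n)=\Omega(d\log n)$ for all $d\ge2$ and large $n$.*

**Construction of the class.** Using (F3), we include the point at infinity $s=(0,-1,0)$, and let the first example be $(s,0)$. Each remaining concept consists of the points above a nonvertical line.

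*Heads.* Put $t_i=(i,-100^{-i})$ for $0\le i\le N$. We describe level $i\ge1$ in the coordinates $(\xi,\eta)=(x-i,100^iy)$, in which $t_{i-j}=(-j,-100^j)$. Its two *anchors* are $(-\frac1{100},-3)$ and $(-\frac1{200},-3)$. Its four *guides* are the lines of slope $\pm10$ through an anchor. Substitution gives the following strict relations.

1. Both anchors lie beneath the segment $t_{i-1}t_i$.
2. Every guide passes above $t_0,\dots,t_{i-1}$ and below $t_i$.
3. The two guides through one anchor pass on opposite sides of the other anchor. They also pass on opposite sides of every head and anchor of a later level, since these have $\xi\ge0.99$ and $-1<\eta<0$.

*Tails.* For each guide of level $i$, put $M_i=10^{N+1-i}$ new points on a strictly convex arc tangent to the guide at its anchor. Make all arcs so short that relations 1–3 persist when anchors are replaced by the nearby tail points, and guides by lines spanned by their arcs.

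*Starting points.* Let $A$ be the number of concepts on the points defined so far. Give level 1 a fifth such arc, with $4A$ points, tangent at an anchor to the line of slope $1000$. Finally, in the coordinates of level 1, put $16A^2$ points on the vertical segment from $t_0=(-1,-100)$ to $t'=(-1,-101)$, including $t'$.

**Lemma 2.** *After $(s,0)$, the algorithm selects $(t_0,0),\dots,(t_N,0)$ in this order.*

*Proof.* A line above $t_0$ that splits the fifth arc has slope below $100$, whereas the chords of that arc have slope close to $1000$. So lines above $t_0$ label the arc in at most $4A+1$ ways, and $(t_0,0)$ leaves at most $A(4A+1)$ concepts.

All lines spanned by the fifth arc pass below $t'$. By (F2), the example $(t',1)$ leaves at least $\binom{4A}2>A(4A+1)$ concepts. Every other example on the vertical segment leaves a strict superset of one of these two restrictions. An example off the segment leaves all its $16A^2$ points undetermined. Hence $(t_0,0)$ is selected.

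Now suppose that $t_0,\dots,t_{i-1}$ have been labeled $0$. By relation 1, all points of earlier levels are determined. By relations 2 and 3, every consistent example other than $(t_i,0)$ is strictly satisfied, together with the earlier examples, by all lines spanned by one of the four arcs of level $i$. It therefore leaves at least $\binom{M_i}2\ge0.45M_i^2$ concepts.

After $(t_i,0)$, at most $\sum_{j>i}(4M_j+1)<0.46M_i$ points are undetermined. By (F1), fewer than $0.43M_i^2$ concepts remain. ∎

The set has size $2^{O(N)}$, which proves the first part of Theorem 1.

For the second part, place $\lfloor(d+1)/3\rfloor$ copies in independent three-dimensional subspaces of $\mathbb R^{d+1}$. The class is then a product, and each greedy step is a greedy step in one factor. When a factor is first used, all its examples tie, so we may take its copy of $(s,0)$. This run has length $\lfloor(d+1)/3\rfloor(N+2)$, and we can take $N=\Omega(\log(n/d))$. ∎

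## 3 Lower bound for $k\ge2$

**Theorem 3 (Lower bound for $2\le k\le d-1$).** *For all $k,N\ge2$ there is a set $X\subset\mathbb R^{k+1}$ such that*

1. *$\log\log|X|\le N\log(k+2)+O_k(1)$;*
2. *every run of $\textsf{Greedy}(\mathcal H(X),k)$ returns $k(N+1)$ points;*
3. *every teaching set of the returned concept has at least $kN$ points.*

Larger dimensions are covered by embedding. In this section, hidden constants depend only on $k$.

**Construction of the class.** In $V=\mathbb R^{k+1}$, choose vectors $a_{i,j}$ for $0\le i\le N$, $1\le j\le k$, and $u_{i,l}$ for $1\le i\le N$, $0\le l\le k+1$, subject to
$$\sum_j a_{0,j}=0,\qquad u_{i,0}=\frac1{2k}\sum_ja_{i,j}\quad(i\ge1).\tag{1}$$
We require two further properties.

* Any $k+1$ of the vectors are linearly independent, unless they include all vectors occurring in one of the relations (1).
* If the $a_{i,j}$ with $i\ge1$ are numbered $m=1,\dots,kN$, then the $m$th is within $\ell_\infty$-distance $1/(10k^2N^2)$ of $(1,m,m^2,0,\dots,0)$.

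The relations involve disjoint sets of vectors, so a collection that omits a vector from each relation can take arbitrary values. The product of the relevant determinants is therefore a nonzero polynomial of degree $N^{O(1)}$ in the free coordinates. It has a non-root on any grid with more values per coordinate than its degree. So we may choose all vectors with norm and common denominator $N^{O(1)}$. The nonzero determinants then have absolute value at least $N^{-O(1)}$.

*Heads and arcs.* Let $R=N^C$ for a large constant $C=C(k)$, and let $\tau=R^{-N-1}$. Define
$$T_i=\{R^ia_{i,1},\dots,R^ia_{i,k}\},\qquad \gamma_i(t)=R^i\sum_{l=0}^{k+1}u_{i,l}t^l,\qquad\Gamma_i=\gamma_i\big((0,\tau]\big).$$
Level $0$ is $T_0$. Level $i\ge1$ consists of the heads $T_i$ and the arc $\Gamma_i$. Write $S_i=T_0\cup\dots\cup T_{i-1}$.

**Lemma 4 (Geometry of the levels).** *If $C$ is large enough, the following hold for $1\le i\le N$.*

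* *(i) The ball of radius $1/R$ around any point of $\Gamma_i$ lies in $\operatorname{conv}(T_0\cup T_i)$.*
* *(ii) Any $k+1$ points from the levels are linearly independent, unless they include all of $T_0$.*
* *(iii) Let $P$ be a set of $k$ points from levels $\ge i$, with labels $b$, such that $(P,b)\ne(T_i,0^k)$. Let $x\in\Gamma_i\setminus P$. There is a function $f=\langle w,\cdot\rangle-1$ with $|w|\le1$ and $f\le-\frac12$ on $S_i$ that vanishes on $P\cup\{x\}$, except that when $P=T_i$ it may be positive at one point labeled $1$.*
* *(iv) Every point of $T_i$ is a vertex of $\operatorname{conv}(S_{N+1})$.*

*Proof.* The exponents in $N^{\pm O(1)}$ below do not depend on $C$.

(i) The hull $K$ of $T_0\cup T_i$ contains the simplex with vertices $0,a_{0,1},a_{i,1},\dots,a_{i,k}$, and hence a ball of radius $N^{-O(1)}$. By (1), $\gamma_i(0)$ is the average of the $2k$ points of $T_0\cup T_i$. Hence $\gamma_i(0)+\frac1{2k}(K-K)\subseteq K$, and $K$ contains a ball of radius $N^{-O(1)}$ around $\gamma_i(0)$. The arc stays within distance $N^{O(1)}/R$ of this point.

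(ii) Let $Z$ be the set of points. Divide each point of level $j$ by $R^j$. Then replace the points on each arc by their successive divided differences, of orders $0,1,2,\dots$. These are invertible row operations. On arc $j$, the difference of order $l$ is within $\tau N^{O(1)}$ of $u_{j,l}$.

Unless $Z=T_j\cup\{\gamma_j(t)\}$ for some $j$ and $t$, the rows are now within $\tau N^{O(1)}$ of $k+1$ independent vectors from our list. The resulting matrix thus has an inverse of norm $N^{O(1)}$. In the exceptional case, the determinant is a nonzero multiple of $\det(a_{j,1},\dots,a_{j,k},u_{j,1})\pm\tau N^{O(1)}$, which is nonzero.

(iii) If $P\ne T_i$, then $Z=P\cup\{x\}$ is not exceptional. The row operations turn the equations $\langle w,z\rangle=1$, $z\in Z$, into a system whose right-hand sides are $0$ or $R^{-j}$ with $j\ge i$. Its solution satisfies $|w|\le N^{O(1)}R^{-i}$.

If $P=T_i$, pick a head labeled $1$. For $\theta\in[0,2k]$, define $f_\theta=\langle w,\cdot\rangle-1$ by requiring the value $\theta$ at this head, the value $0$ on the rest of $T_i$, and $\langle w,a_{0,1}\rangle=0$. Again $|w|\le N^{O(1)}R^{-i}$. Also $f_\theta(x)=\frac{\theta-k}{2k}\pm\tau N^{O(1)}$, so by continuity $f_\theta(x)=0$ for some $\theta$.

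In both cases $f\le-\frac12$ on $S_i$, because points of $S_i$ have norm at most $N^{O(1)}R^{i-1}$.

(iv) The functional $(\frac12-m^2)x_1+2mx_2-x_3$ is at least $0.1$ on the $m$th numbered vector, negative on the other numbered vectors, and at most $N^{O(1)}$ on $T_0$. So the corresponding head is its unique maximizer on $S_{N+1}$. ∎

*Tails.* For $i=N,\dots,1$, let $B_i$ be any set of $M_i$ points of $\Gamma_i$, where, with $d=k+1$,
$$\nu_i=\sum_{j>i}(M_j+k),\qquad M_i=2\nu_i^{\,d}+k+1.\tag{2}$$
Let $X_0$ be the union of all heads and tails.

**Forcing the first round.** At the start, $k$ examples determine no point outside their affine hull, so the tails do not make $T_0$ attractive. We add a set $Y$ that has only linearly many labelings when $T_0$ is labeled constantly, while all other choices leave many more concepts.

**Lemma 5 (First round).** *Let $k\ge2$, let $X_0\subset\mathbb R^d$ be finite, and let $T\subset X_0$ have $k$ points. Suppose that $T\cup\{y\}$ consists of $k+1$ affinely independent points whose affine hull meets $X_0$ only in $T$. Put $A=|\mathcal H(X_0)|$. There are sets $W\subset\operatorname{conv}T$ and $Y\subset\operatorname{aff}(T\cup\{y\})$ of size $O_k(A^2)$, with $Y$ as close to $y$ as we wish, such that:*

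* *(a) On $\mathcal H(X_0\cup W\cup Y)$, the first round selects $(T,0^k)$ or $(T,1^k)$.*
* *(b) Let $f$ be affine and $c_0<c_1$. Suppose that $f+c_1<0$ on $T$, and that $f+c_0<0<f+c_1$ on $Y$. Then the functions $f+c$ with $c\in[c_0,c_1]$ realize every labeling of $Y$ consistent with $(T,0^k)$.*

*Proof.* Use homogeneous coordinates. Write $T=\{t_1,\dots,t_k\}$, $U=\operatorname{span}T$ and $L=\operatorname{span}(T\cup\{y\})$. We take
$$Y=\{y+\varepsilon z:z\in\Lambda\},$$
where $\Lambda\subset U$ is a *chain*: it can be ordered so that consecutive differences are nonzero nonnegative combinations of $T$. The labelings of $T\cup W\cup Y$ do not depend on $\varepsilon>0$, so we count them with $\varepsilon=1$.

A functional that is negative on $T$ decreases strictly along the chain. It therefore gives label $1$ to a prefix of $Y$ and vanishes on at most one point of $Y$. In (b), the length of this prefix moves from $0$ to $|Y|$ in unit steps, which proves (b). It also follows that each constant labeling of $T$ leaves at most $A(|Y|+1)$ concepts. We must make every other consistent candidate $(P,b)$ leave more.

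**Case 1: $k=2$.** Let $W=\emptyset$. Take a maximal $\delta$-separated set in the real projective plane, and perturb it slightly so that no three points are collinear. The resulting set $Q$ has $\Theta(\delta^{-2})$ points, is $\delta/2$-separated, and meets every disc of radius $2\delta$.

*Every segment of length $\delta/3$ is crossed in its interior by $\Omega(\delta^{-3})$ lines spanned by $Q$.* To see this, take a disc of small constant radius, at a small constant distance to one side of the segment, from every point of which the segment subtends an angle at least $100\delta$. This disc contains $\Omega(\delta^{-2})$ points $q\in Q$. For each of them, the lines through $q$ that cross the segment sweep out a region containing $\Omega(1/\delta)$ disjoint discs of radius $2\delta$. That region therefore contains $\Omega(1/\delta)$ points of $Q$.

Delete one point $o$ of $Q$, which loses only $O(\delta^{-2})$ lines. On a line through $o$ that misses $Q\setminus\{o\}$, choose a point on either side of $o$. Take them so close to $o$ that they are within $\delta/10$ of it and no line spanned by $Q\setminus\{o\}$ meets the short segment between them.

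Identify the plane with $\mathbb P(L)$ so that these points are $t_1,t_2$ and their nonnegative combinations form the *long* segment. Write the points of $Q\setminus\{o\}$ as $y+z$ with $z\in\Lambda\subset U$. The line through $y+z$ and $y+z'$ meets $\mathbb P(U)$ at $z-z'$, which lies in the long segment. Hence $\Lambda$ is a chain.

Suppose that $P$ consists of two points of $T\cup Y$. The consistent functionals correspond to the lines crossing one of the two segments between these points. Unless $P=T$ with constant labels, that segment has length at least $\delta/3$. By (F2), $\Omega(\delta^{-3})$ concepts remain.

For any other $P$, the space $\operatorname{span}(P)\cap L$ has dimension at most one. Take a consistent functional on $\operatorname{span}(P)$ that is injective on this intersection. Every generic functional on $L$ has a nonzero multiple that agrees with it there, and the two have a common extension. So at least half of the $\Omega(\delta^{-4})$ labelings of $Y$ remain.

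Since $A(|Y|+1)=O(A\delta^{-2})$, it suffices to let $\delta$ be a small constant times $1/A$.

**Case 2: $k\ge3$.** Put $M=100k^2A$. For each $j\ge2$, let $W$ contain $M^2$ vectors $t_j+\beta t_1$ with $\beta\in[1,2]$. Let $\Lambda$ be the vertex set of a path which, for each ordered pair $p\ne q$ in turn, takes $M$ steps $t_p$ and then $M$ steps $t_q$. This is a chain, and $A(|Y|+1)<M^2/16$.

If $\operatorname{span}P\ne U$, then $\operatorname{span}P$ fails to contain one of the planes $\operatorname{span}(t_1,t_j)$. It then misses at least $M^2-1$ points of $W$. These are undetermined, so at least $M^2$ concepts remain.

Now let $\operatorname{span}P=U$, so that $P\subset T\cup W$. Some consistent functional $f$ takes both signs on $T$. This is clear if $b$ is not constant. If $b$ is constant, then $P\ne T$, so some $t_j$ lies outside the cone generated by $P$ and can be separated from it. Complementing all labels if necessary, assume that $f(t_1)=-1$ and $f(t_a)>0$ for some $a$.

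With $f(t_1)=-1$ fixed, each example other than $t_1$ compares one value $f(t_j)$, $j\ge2$, with a number in $\{0\}\cup[1,2]$. Every $j\ge2$ occurs, because $P$ spans $U$. Since $k<2(k-1)$, some index $j$ occurs exactly once. By varying $f(t_j)$ alone, we find a pair $(p,q)$ for which $\mu=-f(t_q)/f(t_p)$ takes every value greater than $2$:

* If the example bounds $f(t_j)$ from below, take $(p,q)=(1,j)$.
* If it bounds $f(t_j)$ from above and $j\ne a$, all negative values are allowed. Take $(p,q)=(a,j)$.
* If it bounds $f(t_j)$ from above and $j=a$, all values in $(0,1)$ are allowed. Take $(p,q)=(j,1)$.

Let $z$ be the corner of the path between the $t_p$-steps and the $t_q$-steps of this pair. Since $f(y)$ is unconstrained, so is $h=f(y+z)/f(t_p)$. The point $l$ steps before the corner has value $(h-l)f(t_p)$. The point $l$ steps after it has value $(h-l\mu)f(t_p)$.

For integers $M/2\le m\le M$ and $0\le m'\le M/8$, choose $h=m+\frac12$ and $\mu=h/(m'+\frac12)>2$. On this part of the path, the corner then shares its label with exactly $m$ preceding points and $m'$ following points. This gives at least $M^2/16$ concepts. ∎

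Choose $y\in\Gamma_1\setminus B_1$. By Lemma 4(ii), Lemma 5 applies with $T=T_0$. Our domain is $X=X_0\cup W\cup Y$. By Lemma 4(i), we may assume that $Y\subset\operatorname{conv}(T_0\cup T_1)$.

**Size of teaching set.** By symmetry, assume that the first round selects $(T_0,0^k)$.

**Claim 6.** *If $Y$ is close enough to $y$, then for $1\le i\le N$, after $S_i$ has been labeled $0$ the algorithm selects $(T_i,0^k)$.*

*Proof.* By Lemma 4(i), this choice determines everything except the $\nu_i$ points of later levels. By (F1), it leaves at most $\max(1,2\nu_i^d)\le M_i-k$ concepts.

Take any other consistent candidate, and discard its points in $\operatorname{conv}(S_i)$, whose labels are already determined. Suppose first that it now contains no point of $Y$. Pad it to $k$ points with arbitrarily labeled points of $B_i$. This gives a sample $(P,b)\ne(T_i,0^k)$ that leaves no more concepts than the candidate.

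For $x\in B_i\setminus P$, take $f$ from Lemma 4(iii). By Lemma 4(ii), a small perturbation of $f$ realizes $b$ on $P$, gives $x$ either label we choose, and remains negative on $S_i$. So at least $M_i-k$ points are undetermined, and more than $M_i-k$ concepts remain.

If the candidate meets $Y$, then $i=1$. Replace its points in $Y$ by the single point $y$, and pad as before. We have $P\ne T_1$, so $f(y)=0$, and we perturb $f$ while keeping this value. Only finitely many functions arise in this way, and they can be fixed before $Y$ is chosen. If $Y$ is close enough to $y$, Lemma 5(b) lets us realize the required labels on $Y$ by adding a constant too small to affect the other prescribed signs. Again every point of $B_1\setminus P$ is undetermined. ∎

The algorithm therefore returns $S_{N+1}$ and a constant concept, which proves Part 2 of Theorem 3. We have $X\subset\operatorname{conv}(S_{N+1})$, so by Lemma 4(iv) each of the $kN$ heads outside $T_0$ can be separated from all other points of $X$. Each must belong to every teaching set of a constant concept. This proves Part 3.

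**Size of the domain.** By (2), $\nu_{N-1}=2k+1$, and $\nu_{i-1}\le4\nu_i^{\,d}\le\nu_i^{\,d+1}$ for $i<N$. Thus $\log|X_0|=O((k+2)^N)$. By Lemma 5 and (F1), $|X|\le|X_0|^{O(1)}$. This proves Part 1 and completes the proof of Theorem 3. ∎

## 4 Dependence on the dimension

**Theorem 7 (Quadratic dependence on $d$).** *Fix $2\le k\le d/4$. As $n\to\infty$,*
$$G(d,k,n)\ge\Big(\frac14-o(1)\Big)\frac{d^2}{k}\ln\ln n,$$
*and the bound holds for every way of breaking ties.*

*Intuition.* Claim 6 compares about $M_i$ concepts with about $M_{i+1}^d$, which forces the tails to shrink very quickly. We now thicken the arcs so that every competing candidate leaves almost $M_i^d$ concepts. Consecutive tails can then have much closer sizes.

Let $N\to\infty$, with hidden constants depending on $d$ and $k$. Call a quantity *moderate* if it is at most $2^{O(N^2)}$.

**Construction of the class.** Write $\mathbb R^d=V\times E$, where $\dim E=r=d-k-1$. We lift the levels of Section 3 from $V$ to $\mathbb R^d$, keeping their names. The set $T_0$ gets $E$-component $0$.

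*Initial levels $1\le i\le2r$.* Let $D=2^{N^2}$. Assign to these levels the $2r$ vectors $\pm De_1,\dots,\pm De_r$, where $e_1,\dots,e_r$ is an orthonormal basis of $E$. Each head gets the vector of its level as its $E$-component. Choose the tails with sizes given by (2). By Lemma 4(i), each tail point is a convex combination of $T_0\cup T_i$ with positive weights. Lift it using the same weights, and do likewise for $y$.

*Main levels $2r<i\le N$.* The heads get $E$-component $0$. Set
$$\lambda=1+4k^2/d^2,\qquad M_N=2^{N^3},\qquad M_i=\lceil M_{i+1}^\lambda\rceil.$$
The tail $B_i$ consists of $M_i$ independent points $(\gamma_i(t),e)$, where $t$ is uniform in $(0,\tau]$ and $e$ is an independent standard Gaussian vector in $E$. Moderate quantities are at most $M_i^{o(1)}$, uniformly in $i$.

Almost surely, all points have distinct projections to $V$. So Lemma 5 applies, and we add $W$ and $Y$ as before to obtain $X$.

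The main tails are still hidden by the heads. Since $\lambda\le5/4$, with probability $1-o(1)$ all the Gaussian vectors have norm at most $2^N$. A point $(x,e)\in B_i$ is then a convex combination of initial heads, with total weight at most $r2^N/D$, and a point $(x',0)$. All heads have $V$-components of norm $2^{O(N\log N)}$, so $|x'-x|<1/R$. Lemma 4(i) gives $B_i\subset\operatorname{conv}(S_{i+1})$.

**Size of teaching set.** The first round selects $T_0$, say with labels $0^k$. The proof of Claim 6 applies to the initial levels, using functions that depend only on the $V$-coordinate.

Fix a main level $i$. For $z=(w,v)\in V\times E$, write $f_z=\langle z,\cdot\rangle-1$. Put $\rho=D^{-2}$ and
$$\Omega_i=\big\{(w,v):\ |w|\le2,\ \ \rho/2\le|v|\le2\rho,\ \ |\langle w,x\rangle-1|\le\rho\text{ for some }x\in\Gamma_i\big\},$$
where $\Gamma_i\subset V$ is the original arc. We count concepts by comparing volumes in $\Omega_i$. The next two claims hold simultaneously for all main levels with probability $1-o(1)$.

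**Claim 8 (Candidates have large volume).** *Let $(P,b)\ne(T_i,0^k)$ consist of $k$ labeled points from levels $\ge i$. The set of $z\in\Omega_i$ for which $f_z$ is negative on $S_i$ and realizes $b$ on $P$ has volume at least $M_i^{-3k^2/d-o(1)}$.*

*Proof.* Let $m=r-k+1\ge d/2$ and $\sigma=M_i^{-(k+1)/m}$. A Gaussian vector in $E$ lies within $\sigma$ of the span of $k-1$ independent ones with probability $O(\sigma^m)$. There are at most $(NM_i)^k$ relevant tuples. So, except with probability $O(N^k/M_i)$, among any $k$ tail points from levels $\ge i$, each $E$-component is at distance at least $\sigma$ from the span of the others.

The linear map $\pi(z)=(\langle z,p\rangle)_{p\in P}$ has moderate norm. It also has a right inverse of norm at most $\kappa/\sigma$, with $\kappa$ moderate. Indeed, first choose $w$ to give the prescribed values at the heads in $P$, using the determinant bounds of Section 3. Then choose $v$ to correct the values at the tail points. The second step does not affect the heads.

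Apply Lemma 4(iii) to the projection of $P$ and any other point of $\Gamma_i$, obtaining a vector $w_0$. Since $r>k$, there is $v_0\in E$ of length $\rho$ orthogonal to the $E$-components of $P$. Every $z$ within distance $\rho^2$ of $z_0=(w_0,v_0)$ lies in $\Omega_i$ and satisfies $f_z<0$ on $S_i$. Such a function realizes $b$ whenever $\pi(z-z_0)$ lies in the open orthant prescribed by $b$.

In this orthant, take the cube with a corner at the origin and side $\rho^2\sigma/(2k\kappa)$. Its preimage in $(\ker\pi)^\perp$ lies in the ball of radius $\rho^2/2$ and has $k$-dimensional volume at least $\sigma^kM_i^{-o(1)}$. Adding the ball of radius $\rho^2/2$ in $\ker\pi$ gives a suitable set of volume at least $\sigma^kM_i^{-o(1)}$. Finally, $k(k+1)/m\le3k^2/d$. ∎

**Claim 9 (Concepts have small volume).** *If $z,z'\in\Omega_i$ give the same labels to $B_i$, then $|z-z'|\le M_i^{-1+o(1)}$.*

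*Proof.* We use the $\varepsilon$-net theorem (Haussler and Welzl, 1987): for a family of bounded VC dimension, with probability at least $1-1/M$, a sample of $M$ independent points meets every member of probability at least $C'\log M/M$, where $C'$ depends only on the VC dimension. Apply it to symmetric differences of halfspaces. It shows that $f_z$ and $f_{z'}$ label a fresh point $(\gamma_i(t),e)$ differently with probability at most $M_i^{-1+o(1)}$.

Write $\hat v=v/|v|$ and $\alpha(t)=(1-\langle w,\gamma_i(t)\rangle)/|v|$, and define $\hat v'$ and $\alpha'$ likewise from $z'$. Given $t$, the function $f_z$ is positive exactly when $\langle\hat v,e\rangle>\alpha(t)$.

By the definition of $\Omega_i$, we have $|\alpha|\le2$ somewhere, and $\alpha$ has moderate Lipschitz constant. Hence $|\alpha|\le3$ on an interval $J\subset(0,\tau]$ with $1/|J|$ moderate. Cut $J$ into $2k+3$ equal parts. By averaging, each of the $k+2$ odd-numbered parts contains a value $t$ at which the two halfspaces of $E$ differ on a set of Gaussian measure at most $M_i^{-1+o(1)}$.

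The halfspace $\{\langle\hat v,e\rangle>\alpha\}$ has Gaussian measure $1-\Phi(\alpha)$ and first moment $\varphi(\alpha)\hat v$, where $\Phi$ and $\varphi$ are the normal distribution function and density. A set of small measure $\eta$ contributes $O(\eta\sqrt{\log(1/\eta)})$ to a first moment. Comparing measures and then first moments gives
$$|\alpha(t)-\alpha'(t)|\le M_i^{-1+o(1)}\ \text{ at these }k+2\text{ values},\qquad|\hat v-\hat v'|\le M_i^{-1+o(1)}.$$

The polynomial $\alpha-\alpha'$ has degree at most $k+1$. By Lagrange interpolation, all its coefficients are at most $M_i^{-1+o(1)}$ in absolute value. Since $u_{i,1},\dots,u_{i,k+1}$ form a basis with moderate inverse, the nonconstant coefficients give the same bound for $w/|v|-w'/|v'|$. The constant coefficient then gives it for $1/|v|-1/|v'|$. These three bounds imply the claim. ∎

Fix an outcome for which the main tails are hidden and both claims hold. Put $\zeta=3k^2/d^2\le3/16$. After padding as in Claim 6, every candidate other than $(T_i,0^k)$ leaves at least $M_i^{d(1-\zeta)-o(1)}$ concepts. The choice $(T_i,0^k)$ leaves one concept if $i=N$, and at most $2\nu_i^d=M_{i+1}^{d+o(1)}$ concepts otherwise. Since
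$$\lambda(1-\zeta)=\big(1+\tfrac43\zeta\big)(1-\zeta)>1,$$
it is the unique greedy choice for large $N$. So the algorithm returns $k(N+1)$ points.

**Size of the domain.** The $2r$ initial levels and Lemma 5 increase $\log|X|$ only by a constant factor. Therefore
$$\ln\ln|X|\le N\ln\lambda+O(\log N)\le(4k^2/d^2+o(1))N.$$
Taking the largest $N$ for which this bound is at most $\ln\ln n$ proves Theorem 7. ∎

For fixed $k$, this matches the upper bound up to a constant factor. We leave open the optimal dependence on $k$ when $k$ grows with $d$.

## Appendix A. Upper bounds for halfspaces

These bounds adapt known arguments. We include them to show that the lower bounds are tight.

*The case $k=1$.* Each round at least halves the class, so $G(d,1,n)\le d\log_2n+1$ by (F1).

*The case $k\ge2$.* We follow Moran et al. (2015). Let $\mathcal C\subseteq\mathcal H(X)$, viewed as a matrix, have $\nu$ distinct columns. Then $|\mathcal C|\le2\nu^d$. The columns form a class of VC dimension at most $d$, because $d+1$ hyperplanes cut $\mathbb R^d$ into fewer than $2^{d+1}$ cells.

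By Haussler's packing theorem (1995), such a class has at most $(4e^2/\varepsilon)^d$ members at pairwise normalized Hamming distance greater than $\varepsilon$. Take $\varepsilon=30\nu^{-1/d}$. If $\varepsilon\le1$, two distinct columns differ on at most $\varepsilon|\mathcal C|$ concepts. In all cases, some sample of at most two examples leaves between $1$ and $60|\mathcal C|^{1-1/d^2}$ concepts.

Such a step multiplies an upper bound on $\log_2|\mathcal C|-6d^2$ by $1-1/d^2$. One greedy round does at least as well as $\lfloor k/2\rfloor\ge k/3$ steps. Once $\log_2|\mathcal C|\le6d^2+1$, halving ends the run in $O(d^2)$ rounds. Thus
$$G(d,k,n)\le3d^2\ln\ln n+O_{d,k}(1).$$

*The case $k\ge d$.* We use a support-vector argument. Let $S$ be the current sample and $\mathcal C$ the current class. If $S=\emptyset$, let $\mathcal A$ be the space of all affine functions, of dimension $d+1$. Otherwise, fix the value at one point of $S$ to be a large number of the correct sign, obtaining an affine space $\mathcal A$ of dimension $d$.

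For $c\in\mathcal C$, let $f_c\in\mathcal A$ be the unique function of least Euclidean norm with $(2c(x)-1)f_c(x)\ge1$ for all $x\in X$. Choose $c$ with $\|f_c\|$ largest. The convex set of functions that satisfy the constraints on $S$ and have norm less than $\|f_c\|$ is disjoint from the intersection of all constraints of $c$. By Helly's theorem, it is already disjoint from the intersection of at most $\dim\mathcal A$ of them. Let $P$ be the corresponding points.

Then $f_c$ is the unique least-norm solution of the constraints on $S\cup P$. If $c'\in\mathcal C$ agrees with $c$ on $P$, then $f_{c'}$ satisfies these constraints and has no larger norm. So $f_{c'}=f_c$ and $c'=c$.

Consequently, for $k\ge d+1$ the algorithm stops after one round with at most $d+1$ points. For $k=d$ it stops after at most two rounds, with at most $2d$ points.
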